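\documentclass{amsart}

\usepackage[shortlabels]{enumitem}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cdom}{P^\uparrow_{\mathrm{circuit}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\title[Circuit dominants of regular matroids]{Circuit Dominants of Regular Matroids Can Have Almost Quadratic Extension Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aprile and Fiorini gave an extended formulation of size $O(n^2)$ for the circuit dominant of any regular matroid on $n$ elements. We prove that their exponent is optimal: $n^{2-o(1)}$ inequalities are needed for an explicit family of graphic matroids, and for the cycle matroids of every family of bounded-degree expanders. More generally, for $2r \leq n \leq \binom{r+1}{2}$, the worst case over simple graphic matroids of rank $r$ on $n$ elements is $rn$, up to a factor $n^{o(1)}$. We also deduce from a recent theorem of Pelleriti and Pokutta that the circuit dominants of some binary matroids need $2^{\Omega(n)}$ inequalities.
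\end{abstract}

\maketitle

\section{Introduction}

An \emph{extended formulation} of a polyhedron $P \subseteq \R^d$ is a system of linear equations and inequalities whose solution set is sent onto $P$ by an affine map. Its \emph{size} is the number of inequalities. The least possible size is the \emph{extension complexity} $\xc(P)$, a parameter that goes back to Yannakakis~\cite{Yannakakis}. Exponential lower bounds on it are now known for many polyhedra. Much less is known about the correct exponent for polyhedra that do have formulations of polynomial size.

Let $M$ be a matroid with element set $E(M)$. Its \emph{circuit dominant} is
$$
\cdom(M) := \conv\{\chi^C \mid C \text{ is a circuit of } M\} + \R^{E(M)}_+\,,
$$
where $\chi^C$ is the characteristic vector of $C$. This is the polyhedron of the minimum weight circuit problem with nonnegative weights. For the \emph{graphic} matroid $M(G)$ of a graph $G$, the problem asks for a shortest cycle of $G$. For the \emph{cographic} matroid $M^*(G)$ it asks for a minimum cut, and for a binary matroid it asks for the weighted minimum distance of a linear code.

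A matroid is \emph{regular} if it is represented over the reals by a totally unimodular matrix, as all graphic and cographic matroids are. Aprile and Fiorini~\cite{AF} proved two upper bounds for regular matroids on $n$ elements. The extension complexity is $O(n^6)$ for the independence polytope $P(M)$, and $O(n^2)$ for the circuit dominant.

The first bound has since been lowered by Aprile~\cite{Aprile} to $O(rn)$, where $r$ is the rank. For complete graphs this is nearly optimal, by the $\Omega(v^3/\log^7 v)$ lower bound of Pelleriti and Pokutta~\cite{PPtree} for the spanning tree polytope of $K_v$. In terms of the number of elements, their bound has exponent $3/2$. It does not carry over to circuit dominants, because the known comparison points the other way. This comparison is Weltge's inequality~\cite{Weltge} for graphic matroids $M$,
\begin{equation} \label{eq:Weltge}
\xc(\cdom(M^*)) \leq \xc(P(M)) + O(|E(M)|)\,.
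\end{equation}
We are not aware of any earlier lower bound of the form $n^{1+\varepsilon}$ for the circuit dominant of a regular matroid.

In this paper, we show that the second bound of Aprile and Fiorini is tight up to a factor $n^{o(1)}$, already for graphic matroids.

\begin{theorem}[main theorem] \label{thm:main}
There is a constant $c_0$ with the following property. For all positive integers $r,n$ with $2r \leq n \leq \binom{r+1}{2}$, there is a simple graphic matroid $M$ of rank $r$ on $n$ elements such that
$$
\xc(\cdom(M)) \geq rn \cdot \exp\left(-c_0 \sqrt{\ln n \, \ln\ln n}\right).
$$
If moreover $n \geq r^{1+\alpha}$, where $0 < \alpha \leq 1$, and $n$ is large enough in terms of $\alpha$, then $\xc(\cdom(M)) \geq rn/(\ln n)^{31/\alpha}$.
\end{theorem}

The choice $n = 2r$ gives the bound $n^{2-o(1)}$. The other choices are nearly tight too, since simple graphic matroids admit formulations of size $O(rn\log r)$, see Proposition~\ref{prop:upper}.

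The matroids in Theorem~\ref{thm:main} are explicit, but the phenomenon is not special to them. Call a graph on $v$ nodes an \emph{$\varepsilon$-expander} if every set $S$ of at most $v/2$ nodes has at least $\varepsilon |S|$ neighbors outside $S$.

\begin{corollary} \label{cor:expanders}
Fix $\varepsilon > 0$. Every $\varepsilon$-expander $G$ on $v$ nodes satisfies $\xc(\cdom(M(G))) \geq v^{2-o(1)}$. In particular, $\xc(\cdom(M(G))) = |E(G)|^{2-o(1)}$ for $\varepsilon$-expanders of bounded degree, and hence for almost all cubic graphs.
\end{corollary}

The starting point for Theorem~\ref{thm:main} is the rectangle covering bound, in the following form. We write $w(F) := \sum_{e \in F} w_e$.

\begin{lemma}[see \cite{Yannakakis,FKPT}] \label{lem:cover}
Let $M$ be a matroid that has a circuit. There are $\xc(\cdom(M))+1$ families of circuits with the following property. Suppose that $w \in \R^{E(M)}_+$ gives weight at least $\beta$ to every circuit, and that $C$ is a circuit with $w(C) > \beta$. Then one of the families contains $C$ and contains no circuit of weight $\beta$.
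\end{lemma}

\begin{proof}
Take a smallest extended formulation, and for each circuit $Z$ a feasible point $y_Z$ that is mapped to $\chi^Z$. Each inequality defines a family, consisting of the circuits $Z$ for which it is strict at $y_Z$. We add the family of all circuits, which does the job if no circuit has weight $\beta$.

Otherwise, let $y^*$ be the average of the points $y_Z$ with $w(Z) = \beta$. If no family is as claimed, then every inequality that is strict at $y_C$ is strict at $y^*$. So $y^* + \varepsilon(y^* - y_C)$ is feasible for small $\varepsilon > 0$. Its image has weight less than $\beta$, which is impossible for a point of $\cdom(M)$.
\end{proof}

We apply the lemma to a layered version of the generalized de Bruijn digraph~\cite{ImaseItoh}. Given integers $N \geq q \geq 2$, put
\begin{equation} \label{eq:parameters}
t := \lfloor \log_q N \rfloor + 1\,, \qquad k := 2t+1\,, \qquad \mu := \lceil q^t/N \rceil\,, \qquad \kappa := 160\, k \ln N\,.
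\end{equation}
Thus $t \geq 2$ and $q^{t-1} \leq N < q^t$. The digraph $D$ has node set $\Z_k \times \Z_N$ and arcs
$$
(i,z) \to (i+1,\ qz+\sigma) \qquad \text{for } \sigma \in \{0,\ldots,q-1\}\,.
$$
Its underlying graph $G(N,q)$ is simple, with $kN$ nodes and $kNq$ edges. The sets $\{i\} \times \Z_N$ are the \emph{layers}. A \emph{ring} is a directed cycle of $D$ of length $k$. It has one node in each layer, and we also regard it as a cycle of $G(N,q)$. Most of our work goes into the next statement.

\begin{lemma} \label{lem:key}
Let $\cA_1,\ldots,\cA_s$ be families of rings, where
\begin{equation} \label{eq:few}
s \leq \frac{qN^2}{8k(2\kappa)^k}\,.
\end{equation}
Then there are a ring $C$ and nonnegative edge weights $w$ such that:
\begin{enumerate}[(i)]
\item every cycle of $G(N,q)$ has weight at least $2t$,
\item $w(C) = 2t+1$,
\item every $\cA_i$ that contains $C$ also contains a ring of weight $2t$.
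\end{enumerate}
\end{lemma}

Similar layered digraphs were used by Lincoln, Vassilevska Williams and Williams~\cite{LVW} to prove conditional lower bounds on the time needed to find a shortest directed cycle. The difficulty for us is that (i) concerns \emph{all} undirected cycles. If $q$ divides $N$, for instance, every edge lies in a $4$-cycle that goes back and forth between two layers. Nearly uniform weights then leave every ring far from being shortest. To make such weights useful, one would want sparse graphs whose girth approaches the Moore bound, and their existence is a long-standing open problem.

We avoid this obstacle by using very uneven weights, chosen after the families are given. We first split each family into \emph{clusters}, whose rings share a path and are well spread elsewhere, and a \emph{scattered} remainder, in which no node is used often. We then choose $C$ by averaging, and grow random disjoint trees of weight zero from its nodes. With high probability, each cluster containing $C$ has a ring that follows $C$ for a while, continues inside these trees, and is closed by a single further edge. The scattered parts are handled by disjoint rings that avoid the trees. The closing edges can be made heavy enough for (i) to hold.

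Several ingredients come from earlier work. Choosing a face in response to a covering is the idea behind the quadratic lower bound for neighborly polytopes of Fiorini, Kaibel, Pashkovich and Theis~\cite{FKPT}. The witness in~\cite{PPtree} is also chosen after the formulation is fixed. Our splitting is a weighted version of the extraction of spread subfamilies in~\cite{ALWZ,KZ}, and the use of Janson's inequality on such families follows Rossman~\cite{Rossman}.

The paper is organized as follows. Section~\ref{sec:decomp} decomposes families of rings. Section~\ref{sec:main} derives Theorem~\ref{thm:main} and Corollary~\ref{cor:expanders} from Lemma~\ref{lem:key}. The next three sections prove that lemma. We construct the weights in Section~\ref{sec:weights}, treat clusters in Section~\ref{sec:clustered}, and treat scattered families in Section~\ref{sec:scattered}. In Section~\ref{sec:binary} we confirm the expectation of Aprile and Fiorini that no polynomial bound holds for circuit dominants of binary matroids. Section~\ref{sec:discussion} discusses the limits of our results.

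\section{Decompositions} \label{sec:decomp}

Throughout this section, $N$ and $q$ are fixed and we use the notation~\eqref{eq:parameters}.

\subsection{Rings and segments}

A \emph{segment} is a directed path of $D$ with at most $2t$ arcs, possibly a single node. We write $|K|$ for the number of arcs of a segment $K$. If $\cA$ is a family of rings, then $\cA[K]$ is the set of its members that contain $K$. Let $\cR$ be the set of all rings, and put
$$
\mu_a := 1 \quad \text{for } 0 \leq a < t\,, \qquad \mu_t := \mu\,.
$$

\begin{lemma} \label{lem:counting}
The digraph $D$ has the following properties.
\begin{enumerate}[(i)]
\item For $a \leq t$, there are at most $\mu_a$ directed paths with $a$ arcs and prescribed first and last nodes.
\item A segment with $t+1$ arcs lies in at most $\mu$ rings. A longer segment lies in at most one ring.
\item $|\cR| \geq qN^2\mu^2/8$.
\end{enumerate}
\end{lemma}

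\begin{proof}
Read the successive values of $\sigma$ along a walk as digits in base $q$. This gives a bijection between the directed walks with $a$ arcs that start at $(i,z)$ and the integers $0 \leq \tau < q^a$. The walk corresponding to $\tau$ ends at $(i+a,\ q^a z + \tau)$. So each node of layer $i+a$ is reached by $\lfloor q^a/N \rfloor$ or $\lceil q^a/N \rceil$ walks, which proves (i).

A segment $K$ is completed to a ring by a path with $k-|K|$ arcs, so (ii) follows from (i).

Finally, each node of layer $0$ lies in at least $\lfloor q^k/N \rfloor \geq q^k/(2N)$ rings. Hence $|\cR| \geq q^{2t+1}/2$, and (iii) follows from $\mu \leq 2q^t/N$.
\end{proof}

\subsection{Cluster decompositions}

An \emph{$(a,b)$-extension} of a segment $K$ is a segment obtained by adding $a$ arcs after the last node of $K$ and $b$ arcs before its first node. If $|K| \leq t$, we put
$$
f(K) := t - \lfloor |K|/2 \rfloor\,, \qquad g(K) := t - \lceil |K|/2 \rceil\,.
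$$
Both numbers lie between $1$ and $t$, and $|K| + f(K) + g(K) = 2t$. So the $(f(K),g(K))$-extension of $K$ along a ring contains all nodes of that ring, and all its arcs but one.

Let $K$ be a segment with $|K| \leq t$. A nonempty family $\cP$ of rings is a \emph{cluster} with \emph{kernel} $K$ if all its members contain $K$, and
\begin{equation} \label{eq:cluster}
|\cP[K']| \leq \frac{|\cP|}{\kappa^{a+b}\mu_a\mu_b}
\end{equation}
for every $(a,b)$-extension $K'$ of $K$ with $0 \leq a \leq f(K)$ and $0 \leq b \leq g(K)$. A family of rings is \emph{scattered} if every node lies in at most $\mu^2\kappa^{2t}$ of its members.

\begin{lemma} \label{lem:decomposition}
Every family of rings is the disjoint union of some clusters and one, possibly empty, scattered family.
\end{lemma}

\begin{proof}
Let $m_j := \mu^2$ for $j < t$, let $m_t := m_{t+1} := \mu$, and let $m_j := 1$ for $j \geq t+2$. We remove clusters one at a time. If $\cA$ is the family that currently remains, give each segment $K$ the value
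$$
\val(K) := \kappa^{|K|} \cdot |\cA[K]| / m_{|K|}\,.
$$
If all values are at most $\kappa^{2t}$, then the segments with a single node show that $\cA$ is scattered, and we stop.

Otherwise, choose $K$ of maximum value and remove the nonempty family $\cP := \cA[K]$. We check that $\cP$ is a cluster with kernel $K$. By Lemma~\ref{lem:counting}(ii), segments with more than $t$ arcs have value at most $\kappa^{2t}$. Hence $j := |K| \leq t$. For $K'$ as in~\eqref{eq:cluster}, we have $\cP[K'] = \cA[K']$ and $\val(K') \leq \val(K)$, so
$$
|\cP[K']| \leq \frac{m_{j+a+b}}{m_j} \cdot \frac{|\cP|}{\kappa^{a+b}}\,.
$$
It remains to see that $m_j / m_{j+a+b} \geq \mu_a\mu_b$.
\begin{itemize}
\item If $a,b < t$, this holds because the sequence $m_0,m_1,\ldots$ is nonincreasing.
\item If exactly one of $a,b$ equals $t$, then $j \leq 1 < t$ by the definitions of $f$ and $g$. So $m_j = \mu^2$, while $m_{j+a+b} \leq \mu$.
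\item If $a = b = t$, then $j = 0$ and $j+a+b = 2t \geq t+2$. So the ratio is $\mu^2$. \qedhere
\end{itemize}
\end{proof}

\section{Proof of main theorem} \label{sec:main}

Here we take Lemma~\ref{lem:key} for granted. We will need to pass from a graph to larger ones.

\begin{lemma} \label{lem:minor}
If $M'$ is a minor of $M$ and has a circuit, then $\xc(\cdom(M')) \leq \xc(\cdom(M))$.
\end{lemma}

\begin{proof}
Every minor is obtained by deleting elements and contracting non-loops. Deleting $e$ amounts to adding the equation $x_e = 0$. If $e$ is not a loop, then the circuits of $M/e$ are the minimal sets of the form $C \setminus \{e\}$, where $C$ is a circuit of $M$. So contracting $e$ amounts to projecting out $x_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, let $N \geq q \geq 2$ be arbitrary and $G := G(N,q)$. Apply Lemma~\ref{lem:cover} to $M(G)$, and intersect each resulting family with $\cR$. If the number of families satisfied~\eqref{eq:few}, then Lemma~\ref{lem:key} would give $C$ and $w$ that contradict Lemma~\ref{lem:cover} for $\beta = 2t$. The extension complexity is at least $1$, and so it is at least half the number of families. Since $16k \leq 3^k$ for $k \geq 5$, we obtain
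\begin{equation} \label{eq:basic}
\xc(\cdom(M(G))) \geq \frac{qN^2}{16k(2\kappa)^k} \geq \frac{qN^2}{(1000\,k\ln N)^k}\,.
\end{equation}

Now let $r,n$ be as in the theorem. Note that $6 \leq n \leq r^2$. By increasing $c_0$, we may assume that $n$ is large. Put $L := \ln n$ and $\Lambda := \sqrt{L \ln L}$, and choose
$$
q := \left\lceil \max\left\{e^\Lambda, \frac{n}{rL}\right\} \right\rceil, \qquad
\bar k := 2\lfloor \log_q n \rfloor + 3\,, \qquad
N := \left\lfloor \frac{n}{\bar k L q} \right\rfloor.
$$
For large $n$ we have $\bar k \leq 2L/\Lambda + 3 \leq L/4$ and $2 \leq q \leq 2\sqrt n/L$. Therefore $n/(\bar k L q) \geq 4n/(L^2q) \geq q$. It follows that $N \geq q$ and $N \geq n/(L^2q)$. Also $k \leq \bar k$, because $N \leq n$.

The graph $G(N,q)$ has at most $n/(Lq) \leq r$ nodes and at most $n/L \leq n/2$ edges. Add isolated nodes until there are $r+1$ nodes. Add at most $r \leq n/2$ edges to make the graph connected. Then add further edges, keeping the graph simple, until there are $n$. Let $M$ be the cycle matroid of the result. For large $n$ we have $1000\,k\ln N \leq L^3$, so Lemma~\ref{lem:minor} and~\eqref{eq:basic} give
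\begin{equation} \label{eq:final}
\xc(\cdom(M)) \geq \frac{n^2}{q\,L^{3\bar k+4}}\,.
\end{equation}
The first assertion follows, because $q \leq e^\Lambda n/r$ and $(3\bar k+4)\ln L \leq 6\Lambda + 13 \ln L = O(\Lambda)$.

Finally, suppose that $n \geq r^{1+\alpha}$. Then $n/r \geq n^{\alpha/2}$. For $n$ large in terms of $\alpha$, this gives $n/(rL) \geq n^{\alpha/3} \geq e^\Lambda$. Hence $n^{\alpha/3} \leq q \leq n/r$ and $3\bar k + 4 \leq 18/\alpha + 13 \leq 31/\alpha$. The second assertion now follows from~\eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:expanders}]
We use a theorem of Krivelevich and Nenadov, see~\cite[Section~8]{Krivelevich}. For each $\varepsilon > 0$ there is $\xi > 0$ such that, for large $v$, every $\varepsilon$-expander on $v$ nodes has every graph with at most $\xi v/\ln v$ nodes and edges as a minor. Apply this to the graph constructed above with $r := \lfloor \xi v/(4\ln v) \rfloor$ and $n := 2r$. Lemma~\ref{lem:minor} yields the lower bound. For bounded degree, the matching upper bound is the $O(|E(G)|^2)$ bound of~\cite{AF}. Almost all cubic graphs are $\varepsilon$-expanders for an absolute constant $\varepsilon > 0$~\cite{Bollobas}.
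\end{proof}

For comparison, we record the upper bound that flows give for graphs of any density.

\begin{proposition} \label{prop:upper}
If $G = (V,E)$ is a simple connected graph that has a cycle, then $\xc(\cdom(M(G))) = O(|V|\,|E|\log|V|)$.
\end{proposition}

\begin{proof}
Number the nodes in binary. For each node $u$ and each bit position $i$, split $u$ into two nodes $u_0,u_1$, and join each neighbor of $u$ to $u_0$ or $u_1$ according to its $i$th bit. Every $u_0$--$u_1$ path in this graph is a cycle of $G$. Every cycle of $G$ arises in this way for some pair $(u,i)$.

For each pair, introduce a nonnegative $u_0$--$u_1$ flow in the bidirected split graph. Require the values of these flows to be nonnegative and to sum to $1$. Require $x_e$ to be at least the total flow on $e$, summed over both directions and all pairs. By flow decomposition, the feasible vectors $x$ are exactly those that dominate a convex combination of cycles.
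\end{proof}

\section{Weights from unicyclic subgraphs} \label{sec:weights}

We now begin the proof of Lemma~\ref{lem:key}. Let $G := G(N,q)$, and fix a ring $C$.

\subsection{Making many cycles shortest}

Let $U \subseteq E(G)$. We say that $U$ \emph{catches} a cycle $Z$ if at most one edge of $Z$ is outside $U$, and at most $t$ edges of $Z$ are on $C$.

\begin{lemma} \label{lem:weights}
Suppose that $U$ contains $C$ and no other cycle. Then there are nonnegative edge weights $w$ such that every cycle of $G$ has weight at least $2t$, the ring $C$ has weight $2t+1$, and every cycle caught by $U$ has weight $2t$.
\end{lemma}

\begin{proof}
Give weight $1$ to the edges of $C$ and weight $0$ to the other edges of $U$. Any two nodes that are connected in $U$ are at distance at most $t$ in $U$, since one can take the shorter way around $C$. For an edge $e \notin U$ whose ends are connected in $U$, let $d_e$ be this distance and put $w_e := 2t - d_e$. For the remaining edges put $w_e := 2t$.

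Every edge outside $U$ has weight at least $t$. So a cycle with two or more such edges has weight at least $2t$. A cycle with exactly one such edge $e$ has weight at least $w_e + d_e = 2t$. The only other cycle is $C$.

Let $Z$ be caught by $U$. Then $Z \neq C$, so $Z$ consists of an edge $e \notin U$ and a path $P \subseteq U$ of weight at most $t$. Suppose that $P'$ is another path in $U$ with the same ends. The symmetric difference of $P$ and $P'$ is a nonempty union of cycles of $U$, so it equals $C$. Then $w(P') = 2t+1-w(P) > w(P)$. Thus $d_e = w(P)$ and $w(Z) = 2t$.
\end{proof}

\subsection{Growing random trees} \label{sec:random}

Let $z$ be a node outside $C$. A \emph{route} for $z$ is a directed path with between $1$ and $t$ arcs that has $z$ as one end, has its other end on $C$, and has no further node on $C$. It may be directed towards $z$ or away from $z$. The length and the direction determine the layer of the other end, and hence that end itself. By Lemma~\ref{lem:counting}(i), the node $z$ has at most $2\mu_a$ routes with $a$ arcs.

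Put $p := 1/(2k)$. In the \emph{random selection around $C$}, every node outside $C$ independently selects at most one of its routes. Each route with $a$ arcs is selected with probability $p/\mu_a$. At any node these probabilities sum to at most $2tp < 1/2$. A node outside $C$ that selects no route is called \emph{free}. This happens with probability at least $1/2$.

A route $P$ is \emph{active} if every node $y$ of $P$ outside $C$ selects the part of $P$ between $y$ and $C$. Let $U_C$ consist of the edges of $C$ and the edges of all active routes.

\begin{lemma} \label{lem:unicyclic}
For every outcome of the selection, $C$ is the only cycle in $U_C$, and no edge of $U_C$ is incident to a free node.
\end{lemma}

\begin{proof}
The second claim is immediate. For the first, consider the connected graph formed by $U_C$. Take an edge of an active route, and let $y$ be its end farther from $C$ along that route. The edge is then the one incident to $y$ on the route selected by $y$, so it is determined by $y$. Hence this connected graph has at most as many edges as nodes, and has at most one cycle.
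\end{proof}

\subsection{Janson's inequality for exclusive choices}

Routes for the same node are not selected independently. A comparison due to McDiarmid~\cite{McDiarmid} shows that this can only help us.

\begin{lemma} \label{lem:Janson}
Let a finite set $X$ be partitioned into blocks. Let $p_x > 0$, $x \in X$, be numbers that sum to at most $1$ on each block. Form $Y \subseteq X$ by choosing at most one element from each block, independently for different blocks, so that $\Pr[x \in Y] = p_x$. Let $S_1,\ldots,S_m$ be nonempty subsets of $X$, each with at most one element in any block. Write $\pi(S) := \prod_{x \in S} p_x$ and
$$
\lambda := \sum_i \pi(S_i)\,, \qquad \Delta := \sum_{(i,j)\,:\,S_i \cap S_j \neq \emptyset} \pi(S_i \cup S_j)\,,
$$
where the second sum is over ordered pairs and includes $i = j$. Then the probability that $Y$ contains no $S_i$ is at most $\exp(-\lambda^2/(2\Delta))$.
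\end{lemma}

\begin{proof}
If all elements are instead chosen independently, with the same probabilities, then this is Janson's inequality~\cite[Theorem~2.14]{JLR}. Pass from that model to ours one block at a time, and condition on the choices in all other blocks. Either some $S_i$ is already contained in $Y$, or there is a subset $O$ of the current block such that $Y$ contains some $S_i$ exactly when it meets $O$. The probability of meeting $O$ changes from $1 - \prod_{x \in O}(1-p_x)$ to $\sum_{x \in O} p_x$, so it does not decrease.
\end{proof}

\section{Catching rings: the clustered case} \label{sec:clustered}

The probabilities $p/\mu_a$ were chosen to cancel the factors $\mu_a\mu_b$ in~\eqref{eq:cluster}. This gives a failure probability small enough for a union bound over all families.

\begin{proposition} \label{prop:clustered}
Let $\cP$ be a cluster and let $C \in \cP$. For the random selection around $C$, the probability that $U_C$ catches no member of $\cP$ is at most $N^{-5}$.
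\end{proposition}

\begin{proof}
Let $K$ be the kernel of $\cP$, which is a subpath of $C$. Write $f := f(K)$ and $g := g(K)$. Let $\cP'$ consist of the members of $\cP$ that meet $C$ only in the nodes of $K$. We first show that
\begin{equation} \label{eq:half}
|\cP'| \geq |\cP|/2\,.
\end{equation}
Let $z$ be a node of $C$ outside $K$. It lies either $a$ layers after the last node of $K$ with $1 \leq a \leq f$, or $b$ layers before the first node of $K$ with $1 \leq b \leq g$. In the first case, each member of $\cP$ through $z$ contains an $(a,0)$-extension of $K$ that ends at $z$. There are at most $\mu_a$ such extensions, by Lemma~\ref{lem:counting}(i). By~\eqref{eq:cluster}, at most $|\cP|/\kappa^a \leq |\cP|/\kappa$ members pass through $z$. The second case is the same, with $(0,b)$-extensions. There are at most $2t \leq \kappa/2$ choices for $z$, so~\eqref{eq:half} follows.

We apply Lemma~\ref{lem:Janson} to the set of all routes, where the routes for one node form a block. For $Z \in \cP'$, let $S_Z$ consist of the following subpaths of $Z$:
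\begin{itemize}
\item the \emph{forward} paths with $1,\ldots,f$ arcs that start at the last node of $K$,
\item the \emph{backward} paths with $1,\ldots,g$ arcs that end at the first node of $K$.
\end{itemize}
These are routes, because $Z \in \cP'$. There is exactly one of them for each node of $Z$ outside $K$. If all are selected, then the longest forward route and the longest backward route are active. In that case $U_C$ contains at least $|K|+f+g = 2t$ edges of $Z$. Only $|K| \leq t$ edges of $Z$ are on $C$, so $U_C$ catches $Z$.

All the sets $S_Z$ have the same value $\pi(S_Z) = \pi_0 := p^{f+g}/(\mu_f\mu_g)$. Hence $\lambda = |\cP'|\,\pi_0$.

To bound $\Delta$, fix $Z \in \cP'$. For any $Z' \in \cP'$, the set $S_Z \cap S_{Z'}$ consists of the $a$ shortest forward routes and the $b$ shortest backward routes of $S_Z$, for some $0 \leq a \leq f$ and $0 \leq b \leq g$. Then
$$
\pi(S_Z \cup S_{Z'}) = \frac{\pi_0^2}{\pi(S_Z \cap S_{Z'})} = \pi_0^2 \cdot \frac{\mu_a\mu_b}{p^{a+b}}\,.
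$$
Moreover, $Z'$ contains the $(a,b)$-extension of $K$ along $Z$. So~\eqref{eq:cluster} bounds the number of $Z'$ with given $a$ and $b$. Put $\theta := 1/(p\kappa) = 1/(80 \ln N)$, which is less than $1/4$. Summing over $(a,b) \neq (0,0)$ and over $Z$, and using~\eqref{eq:half}, we get
$$
\Delta \leq |\cP'|\,|\cP|\,\pi_0^2 \sum_{(a,b) \neq (0,0)} \theta^{a+b}
\leq 2\lambda^2 \left( \frac{1}{(1-\theta)^2} - 1 \right) \leq 8\theta\lambda^2\,.
$$
By Lemma~\ref{lem:Janson}, the failure probability is at most $\exp(-1/(16\theta)) = N^{-5}$.
\end{proof}

\section{Catching rings: the scattered case} \label{sec:scattered}

So far, $C$ was arbitrary. For scattered families we must choose it so that it does not belong to too many small ones.

\begin{proposition} \label{prop:scattered}
Let $\cB_1,\ldots,\cB_s$ be scattered families, where $s$ satisfies~\eqref{eq:few}. There is a ring $C$ for which the random selection around $C$ has the following property with probability at least $1 - sN^{-5}$. One can choose a ring $Z_i \in \cB_i$ for each $i$ with $C \in \cB_i$, so that the chosen rings are pairwise node-disjoint and all their nodes are free.
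\end{proposition}

\begin{proof}
Each nonempty family contributes $1$ to the sum $\sum_{C \in \cR} \sum_{i \,:\, C \in \cB_i} 1/|\cB_i|$. So there is a ring $C$ with
$$
\sum_{i \,:\, C \in \cB_i} \frac{1}{|\cB_i|} \leq \frac{s}{|\cR|}\,.
$$
Renumber so that the families containing $C$ are $\cB_1,\ldots,\cB_h$, in order of nondecreasing size. For each $i \leq h$, the left-hand side is at least $i/|\cB_i|$. By Lemma~\ref{lem:counting}(iii) and~\eqref{eq:few},
$$
|\cB_i| \geq i\,|\cR|/s \geq i\,k\mu^2(2\kappa)^k\,.
$$

Extend $\{C\}$ to a maximal collection of pairwise node-disjoint members of $\cB_i$, and let $\nu_i$ be its size. Every member of $\cB_i$ uses one of the $k\nu_i$ covered nodes. Since $\cB_i$ is scattered, $|\cB_i| \leq k\nu_i\mu^2\kappa^{2t}$. Hence $\nu_i \geq i\,2^k\kappa$, and the collection has at least $i\,2^{k-1}\kappa$ members other than $C$.

Each of these members consists of free nodes with probability at least $2^{-k}$, independently of the others. The number $X_i$ of those that do has expectation at least $i\kappa/2$. Chernoff's bound gives
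$$
\Pr[X_i < i\kappa/4] \leq \exp(-i\kappa/16) \leq N^{-5}\,.
$$
So with probability at least $1 - sN^{-5}$, we have $X_i \geq i\kappa/4 \geq ik$ for all $i \leq h$.

In that event we choose $Z_1,\ldots,Z_h$ in this order. When we reach $\cB_i$, only $(i-1)k$ nodes have been used. Each of them rules out at most one of the $X_i$ disjoint candidates, so a candidate remains.
\end{proof}

The two cases combine to give the lemma from the introduction.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Lemma~\ref{lem:decomposition}, split each $\cA_i$ into clusters and a scattered family $\cB_i$. Take the ring $C$ given by Proposition~\ref{prop:scattered}, and perform the random selection around it. For each $i$, the ring $C$ lies in at most one cluster of $\cA_i$. By~\eqref{eq:few} we have $s \leq N^3$, so $2sN^{-5} < 1$. Propositions~\ref{prop:clustered} and~\ref{prop:scattered} therefore give an outcome in which the rings $Z_i$ exist and $U_C$ catches a member of every one of these clusters that contains $C$.

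Obtain $U$ from $U_C$ by adding all edges but one of each $Z_i$. The added paths are pairwise node-disjoint and consist of free nodes. By Lemma~\ref{lem:unicyclic}, $C$ is still the only cycle in $U$. The set $U$ catches every $Z_i$, and also every ring caught by $U_C$. So it catches a member of each $\cA_i$ that contains $C$. The weights from Lemma~\ref{lem:weights} satisfy (i), (ii) and (iii).
\end{proof}

\section{The circuit dominant of a binary matroid} \label{sec:binary}

Aprile and Fiorini suspected that circuit dominants of binary matroids can have superpolynomial extension complexity~\cite[Section~8]{AF}. We show that it can be exponential, even if a constant-factor error is allowed.

\begin{theorem} \label{thm:binary}
There are binary matroids $M_n$ on $n$ elements, for all large $n$, with the following property. For each fixed $\gamma \geq 1$, every polyhedron $Q$ with $\cdom(M_n) \subseteq Q \subseteq \gamma^{-1}\cdom(M_n)$ has $\xc(Q) \geq 2^{\Omega(n)}$.
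\end{theorem}

This section is independent of the previous ones. The hard work is done by the following result, which we state in $0/1$ coordinates. A random vector in $\{0,1\}^n$ is \emph{$j$-wise uniform} if its restriction to any $j$ coordinates is uniformly distributed.

\begin{theorem}[Pelleriti and Pokutta {\cite[Main Theorem~1]{PPindep}}] \label{thm:PP}
There are constants $c_1,c_2 > 0$ such that the following holds. Let $d \geq 1$, and let $x$ and $y$ be uniform random elements of finite sets $X$ and $Y$. Let $\phi : X \to \{0,1\}^n$ and $\psi : Y \to \{0,1\}^n$ be such that $\phi(x)$ and $\psi(y)$ are $2d$-wise uniform. Let $S$ be an $X \times Y$ matrix with entries $S_{xy} = F_y(\phi(x)) \in [0,1]$, where each $F_y$ is a polynomial of degree at most $d$. Let $0 < \rho < 1$, and obtain $\tilde\psi(y)$ from $\psi(y)$ by flipping each bit independently with probability $(1-\rho^2)/2$. If $\mathbb{E}\,F_y(\tilde\psi(y)) \leq -\delta < 0$, then the nonnegative rank of $S$ is at least
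$$
\frac{\delta}{c_2} \exp\left(c_1 d\,(1-\rho)^{3/2}\right).
$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Put $h := \lfloor n/50 \rfloor$ and $d := \lfloor n/2000 \rfloor$. Choose $g_1,\ldots,g_h \in \mathbb{F}_2^n$ independently and uniformly at random. We claim that the following hold with probability tending to $1$.
\begin{enumerate}[(a)]
\item Every nontrivial linear combination of $g_1,\ldots,g_h$ has Hamming weight between $0.4n$ and $0.6n$.
\item Any $2d$ columns of the matrix with rows $g_1,\ldots,g_{h-2}$ are linearly independent.
\end{enumerate}
By Hoeffding's inequality, (a) fails with probability at most $2^h \cdot 2e^{-n/50}$. For (b), there are at most $(1000e)^{n/1000} \leq 2^{0.012n}$ nonempty sets of at most $2d$ columns, and each sums to zero with probability $2^{2-h}$. This proves the claim. Fix vectors that satisfy (a) and (b).

Let $M_n$ be represented by a binary matrix whose kernel is the span of $g_1,\ldots,g_{h-1}$. Let $W$ be the span of $g_1,\ldots,g_{h-2}$, and put $X := g_h + W$ and $Y := g_{h-1} + W$. By (b), a uniform element of any coset of $W$ is $2d$-wise uniform.

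We view binary vectors as real $0/1$-vectors when taking inner products. Let $x \in X$, and let $y$ be a nonzero vector in the kernel. Then (a) applies to $x$, to $y$ and to their sum $x \oplus y$ over $\mathbb{F}_2$. Writing $|\cdot|$ for the Hamming weight, we get
$$
\langle x,y \rangle = \tfrac12 \left( |x| + |y| - |x \oplus y| \right) \geq n/10\,.
$$
In particular, this holds for the characteristic vector of every circuit. So the inequality $\langle x,z \rangle/n \geq \eta$ is valid for all $z \in Q$, where $\eta := 1/(10\gamma)$. Each $y \in Y$ is a nonzero kernel vector, so its support contains a circuit and $y \in Q$. By Farkas' lemma, as in~\cite{Yannakakis}, the matrix $S_{xy} := \langle x,y \rangle/n - \eta \in [0,1]$ has nonnegative rank at most $\xc(Q)+1$.

Apply Theorem~\ref{thm:PP} with $\phi(x) := x$, $\psi(y) := \mathbf{1}-y$, $F_y(z) := \langle z,y \rangle/n - \eta$ and $\rho := 1-\eta/2$. The vector $\psi(y)$ vanishes on the support of $y$. Hence, for each fixed $y$,
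$$
\mathbb{E}\,F_y(\tilde\psi(y)) = \frac{|y|}{n} \cdot \frac{1-\rho^2}{2} - \eta \leq (1-\rho) - \eta = -\frac{\eta}{2}\,.
$$
We conclude that $\xc(Q) + 1 \geq \frac{\eta}{2c_2}\exp\big(c_1 d\,(\eta/2)^{3/2}\big) = 2^{\Omega(n)}$.
\end{proof}

\section{Discussion} \label{sec:discussion}

Theorem~\ref{thm:main} and the upper bound of~\cite{AF} determine the worst-case exponent for circuit dominants of regular matroids. They leave a gap of $\exp(O(\sqrt{\ln n \ln\ln n}))$. In the sparse case, this comes from balancing the degree $q$ against the loss $(2\kappa)^k$ in~\eqref{eq:few}. We do not know whether cubic expanders need $\Omega(n^2)$ inequalities, or even $n^2/\log^{O(1)} n$.

The proof of Theorem~\ref{thm:main} uses only which cycles are tight for which inequalities. For the spanning tree polytope of $K_v$, such arguments cannot give more than $O(v^2 \log v)$, as Khoshkhah and Theis showed~\cite{KT}. For the circuit dominant of the same graph, they give $v^3/\log^{O(1)} v$. On the other hand, the proof says nothing about approximate formulations. It would be interesting to know whether a constant-factor error permits size $O(n^{2-\varepsilon})$ for all regular matroids.

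Finally, our lower bound does not cover cographic matroids. Lemma~\ref{lem:weights} can make a very large number of cycles shortest at the same time, including many that pass through one edge and are otherwise unrelated. Minimum cuts are too constrained by submodularity to be arranged this freely. By~\eqref{eq:Weltge}, a cographic counterpart of Theorem~\ref{thm:main} would also apply to spanning tree polytopes.

\end{document}
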